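\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{framed}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{Bemerkung}[lemma]{Remark}
\newtheorem{Beispiel}[lemma]{Example}
\newcommand{\qede}{\hspace*{\fill}$\Diamond$\medskip}
\newenvironment{remark}{\begin{Bemerkung}}{\qede\end{Bemerkung}}
\newenvironment{ex}{\begin{Beispiel}}{\qede\end{Beispiel}}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
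\newcommand{\one}{\mathbf{1}}
\newcommand{\wto}{\rightharpoonup}

\begin{document}

\title{Norm Convergence of Projection and Reflection Methods\\ with Any Number of Moment Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider relaxed Douglas--Rachford methods, including alternating projections, for finding a nonnegative solution of finitely many linear equations in a Hilbert lattice. Let $K$ be the cone of feasible directions of the moment cone at the data. We prove norm convergence, in every finite codimension, whenever closing $K$ enlarges its lineality space by at most one dimension. For every other $K$ we construct a problem with the same cone on which each of the methods has an orbit that converges only weakly.
\end{abstract}

\section{Introduction}

The \emph{moment problem} asks for a nonnegative element of a Hilbert lattice on which finitely many linear functionals take prescribed values. It is the convex feasibility problem for the positive cone $S$ and an affine subspace $A=T^{-1}b$, where $T$ maps onto $\R^N$. Both projections are explicit, so the \emph{method of alternating projections}, the \emph{Douglas--Rachford method} and their relaxations are natural ways to solve it.

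On consistent problems these methods converge weakly \cite{Br65,LM79,BaC11}. For general convex sets no more can be said. Hundal \cite{HH04} found a hyperplane and a cone for which alternating projections do not converge in norm. B\`ui, Luo and Wang \cite{BLW26}, following an example for monotone operators in \cite{BuC20}, showed that the same sets defeat the Douglas--Rachford method. Hundal's cone is not a Hilbert lattice cone, so these examples leave the moment problem untouched.

Let $Q$ be the orthogonal projection onto the range of $T^*$. Bauschke and Borwein \cite{BaB93} proved that alternating projections converge in norm if the range of $Q$ meets $S$ only at $0$, if $Q(S)\subseteq S$, or if $N=1$. They conjectured that no hypothesis is needed. Borwein, Sims and Tam \cite[Ths.~3.12, 3.13 \& 3.15]{BST15} obtained corresponding results for the Douglas--Rachford method and for a one-parameter family joining it to alternating projections, and extended the conjecture to that family \cite[Conj.~5.1]{BST15}. More recently, Battistoni and Miglierina \cite{BM24} settled two further cases of alternating projections with $b=0$. In the first the functionals have disjoint supports. In the second, set in $\ell^2$, all but one are nonnegative, and the last is subject to sign and support conditions. The general case $N\geq2$ is listed as open in \cite{BDDM25}.

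We show that the question is governed by a single integer. The set $T(S)\subseteq\R^N$ is the \emph{moment cone}, and its \emph{cone of feasible directions} at $b$ is
\begin{equation}\label{eq:K}
 K:=\R_+\big(T(S)-b\big)=T(S)+\R b.
\end{equation}
This cone need not be closed. Writing $\lin C:=C\cap(-C)$, we define its \emph{defect} by
\begin{equation}\label{eq:defect}
 \delta(K):=\dim\lin(\cl K)-\dim\lin K .
\end{equation}

\begin{quote}
Our main result, Theorem~\ref{th:main}, has two halves. If $\delta(K)\leq1$, then the three-parameter family of relaxed Douglas--Rachford methods converges in norm, whatever the value of $N$. If $\delta(K)\geq2$, then there is one problem in $\ell^2$, with the same $K$ and $b$, on which every member of the family fails to converge in norm from some starting point.
\end{quote}

The first half contains all the sufficient conditions mentioned above. It also covers all data in the interior of the moment cone, all polyhedral moment cones, and the classical algebraic and trigonometric moment problems of every order. The second half shows that no better criterion can be stated in terms of $K$ and $b$. In particular, both conjectures are false.

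Several ingredients come from earlier work. The splitting of an iterate into a monotone part and a finite dimensional part is from \cite{BaB93,BST15}. Passing to the support of the solutions is a form of facial reduction, as in Lewis \cite{L94}. Lemma~\ref{lem:max} is a perturbed version of the solution of Lindley's queueing recursion \cite{Li52}. The counter-example follows Hundal's path of small rotations through an orthonormal sequence \cite{HH04}, and its inductive choice of ever smaller perturbations is in the spirit of Kopeck\'a and Paszkiewicz \cite{KP17}.

Section~\ref{sec:prelim} describes the methods and gives a dual formula for the defect. Section~\ref{sec:suff} proves norm convergence and derives conditions that are easy to check. Section~\ref{sec:nec} contains the converse.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\HH$ is a real Hilbert lattice with positive cone $S$. The following fact lets us argue pointwise.

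\begin{fact}
$\HH$ is isometrically lattice isomorphic to a space $L^2(\Omega,\mu)$. In particular $P_Sx=x^+=x+x^-$, and increasing norm bounded sequences converge in norm.
\end{fact}
\begin{proof} See \cite[Cor.~2.7.5]{MN91}. \end{proof}

By a \emph{moment problem} we mean a triple $(\HH,T,b)$, where $T:\HH\to\R^N$ is bounded, linear and surjective, and $b\in T(S)$. We put $A:=T^{-1}b$ and $M:=T^*(\R^N)$, and write $Q$ for the orthogonal projection onto $M$. Thus $P_Ax=x-Q(x-z)$ for any $z\in A$. The points of $A\cap S$ are called \emph{solutions}. Every closed affine subspace of finite codimension which meets $S$ arises in this way.

For a closed convex set $C$ let $P_C^\alpha:=(1-\alpha)I+\alpha P_C$. The \emph{relaxed Douglas--Rachford sequence} starting at $x_0\in\HH$ is given by
\begin{equation}\label{eq:iter}
 x_{n+1}:=(1-\gamma)x_n+\gamma P_A^\beta P_S^\alpha x_n ,
\end{equation}
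where the parameters belong to
$$\Theta:=\{(\alpha,\beta,\gamma):0<\alpha\leq2,\ 0<\beta\leq2,\ 0<\gamma\leq1,\ \beta\gamma<2\}.$$
The triple $(1,1,1)$ gives alternating projections, and $(2,2,\frac12)$ gives the Douglas--Rachford method. The parameters used in \cite{BST15} are $1-\alpha/2$, $1-\beta/2$ and $1-\gamma$, and the conjecture made there concerns the curve $\alpha\gamma=\beta\gamma=1$.

\begin{remark}
The case $\beta\gamma=2$ has to be excluded, even when $M\cap S=\{0\}$. If $A$ is the diagonal of $\R^2$ and $x_0=(1,2)$, it produces an orbit of period two.
\end{remark}

\begin{fact}[Opial]\label{fact:opial}
Let $F:\HH\to\HH$ be nonexpansive with a fixed point. If $F^{n+1}x_0-F^nx_0\to0$, then $(F^nx_0)$ converges weakly to a fixed point of $F$.
\end{fact}
\begin{proof} See \cite{O67} or \cite[Ch.~5]{BaC11}. \end{proof}

Our convex cones contain the origin, and $C^\oplus:=\{\eta:\ip{\eta}{C}\geq0\}$.

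\begin{fact}\label{fact:cones}
Let $C$ be a convex cone in a Euclidean space $V$. Then $\intr C+\cl C\subseteq\intr C$ and $\lin(\cl C)=(C^\oplus)^\perp$. If $C\neq V$, then $C^\oplus\neq\{0\}$.
\end{fact}
\begin{proof} See \cite[Th.~6.1, Cor.~11.7.3 \& Th.~14.6]{R70}. \end{proof}

The cone $K$ of \eqref{eq:K} spans $\R^N$, so it has interior points. To express its defect in terms of functions, let
$$M_0:=\{f\in M:\ip{|f|}{z}=0\text{ for every solution }z\}.$$

\begin{lemma}[Dual form of the defect]\label{lem:dual}
We have $M_0=T^*((\lin K)^\perp)$ and $M_0\cap S=T^*(K^\oplus)$. Consequently
$$\delta(K)=\dim M_0-\dim\spn(M_0\cap S).$$
Moreover, $M_0=\{f\in M:\ip{|f|}{z}=0\}$ for some solution $z$.
\end{lemma}
\begin{proof}
Let $f=T^*\eta$. Suppose $\eta\perp\lin K$, let $z$ be a solution, and put $h:=z\operatorname{sign}f$. Then $z\pm h\in S$, so $\pm Th\in K$. Hence $\ip{|f|}{z}=\ip{\eta}{Th}=0$.

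Conversely, let $f\in M_0$ and $v\in\lin K$. Write $v=Tx-sb$ and $-v=Tx'-s'b$ with $x,x'\in S$. Adding multiples of a solution to $x$ and $x'$, we may take $s,s'>0$. Then $(x+x')/(s+s')$ is a solution. It follows that $\ip{|f|}{x}=0$ and $\ip{\eta}{b}=0$, whence $\ip{\eta}{v}=0$.

Next, $\eta\in K^\oplus$ means that $f\geq0$ and $\ip{\eta}{b}=0$. Since $\ip{\eta}{b}=\ip{f}{z}$ for every solution $z$, this says that $f\in M_0\cap S$. The formula for $\delta(K)$ now follows from Fact~\ref{fact:cones} and the injectivity of $T^*$.

Finally, the subspaces $M_z:=\{f\in M:\ip{|f|}{z}=0\}$ satisfy $M_{(z+z')/2}=M_z\cap M_{z'}$. So $M_z=M_0$ for any solution $z$ which minimizes $\dim M_z$.
\end{proof}

\section{A Sufficient Condition for Norm Convergence}\label{sec:suff}

\begin{framed}
In this section we fix a moment problem, a triple $(\alpha,\beta,\gamma)\in\Theta$, and a sequence $(x_n)$ satisfying \eqref{eq:iter}.
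\end{framed}

For $z\in A$ put
$$u_n:=x_n^+,\qquad s_n:=\alpha\gamma x_n^-,\qquad \rho_n:=\beta\gamma Q(x_n+\alpha x_n^--z),\qquad e_n:=Q(u_n-z).$$
None of these depends on $z$. We have $x_{n+1}=x_n+s_n-\rho_n$, and therefore
\begin{equation}\label{eq:split}
 x_n=x_0+\sigma_n+y_n,\qquad \sigma_n:=\sum_{k<n}s_k\in S,\qquad y_n:=-\sum_{k<n}\rho_k\in M .
\end{equation}
The first four lemmas make no assumption on the defect.

\begin{lemma}[Basic estimates]\label{lem:basic}\leavevmode
\begin{enumerate}[(a)]
\item For every solution $z$, $\|x_n-z\|$ is nonincreasing and $\sum_n\ip{z}{s_n}<\infty$.
\item If $(\alpha,\beta)\neq(2,2)$, then $\sum_n(\|\rho_n\|^2+\|e_n\|^2)<\infty$. If $(\alpha,\beta)=(2,2)$, then $2\gamma e_n=Q(x_n-x_{n+1})$.
\item $x_{n+1}-x_n\to0$, and $(x_n)$ converges weakly to a fixed point $x$ of the iteration. Moreover $x^+\in A$, $x^-\in M$, and $x_n^-\to x^-$ in norm.
\end{enumerate}
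\end{lemma}
\begin{proof}
Let $z$ be a solution. Expanding squares gives, for any $v\in\HH$,
\begin{align*}
\|P_S^\alpha v-z\|^2&=\|v-z\|^2-\alpha(2-\alpha)\|v^-\|^2-2\alpha\ip{z}{v^-},\\
\|P_A^\beta v-z\|^2&=\|v-z\|^2-\beta(2-\beta)\|Q(v-z)\|^2 .
\end{align*}
With the identity for the squared norm of a convex combination, these show that $\|x_n-z\|^2-\|x_{n+1}-z\|^2$ equals
$$2\ip{z}{s_n}+\frac{2-\alpha}{\alpha\gamma}\|s_n\|^2+\frac{2-\beta}{\beta\gamma}\|\rho_n\|^2+\frac{1-\gamma}{\gamma}\|s_n-\rho_n\|^2 .$$
The four terms are nonnegative, so each is summable. This proves (a).

Suppose $(\alpha,\beta)\neq(2,2)$. If at least two of the three fractions are positive, then $(s_n)$ and $(\rho_n)$ are both square summable. The only other possibility in $\Theta$ is $\alpha=2$, $\gamma=1$, $\beta<2$. Then $(\rho_n)$ is square summable, and so is $(s_n)$, because $x_{n+1}=|x_n|-\rho_n$ gives $x_{n+1}^-\leq|\rho_n|$. As $e_n$ is a fixed linear combination of $\rho_n$ and $Qs_n$, it is square summable too. If $(\alpha,\beta)=(2,2)$, then $\gamma<1$, so $s_n-\rho_n\to0$. Direct calculation gives $Q(s_n-\rho_n)=-2\gamma e_n$. This proves (b).

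In all cases $x_{n+1}-x_n\to0$ and $e_n\to0$. The map in \eqref{eq:iter} is nonexpansive and fixes $z$, so Fact~\ref{fact:opial} provides $x$. Now $(I-Q)s_n=(I-Q)(x_{n+1}-x_n)\to0$, while $Qx_n^-=e_n-Q(x_n-z)$ converges in norm because $Q$ has finite rank. Hence $x_n^-$ converges in norm to some $\nu\in M\cap S$, and $u_n\wto x+\nu\in A\cap S$. Since $\ip{x+\nu}{\nu}=\lim\ip{u_n}{x_n^-}=0$, we have $x^+=x+\nu$ and $x^-=\nu$.
\end{proof}

From now on $x$ is this weak limit. Fix a solution $z$ as in the last assertion of Lemma~\ref{lem:dual}. Replacing it by $(z+x^+)/2$, we may also assume that $x^+\leq2z$. Put
$$w_n:=u_n\one_{\{z=0\}} .$$

\begin{lemma}[The escaping part]\label{lem:escape}
The distance from $y_n$ to $M_0$ is bounded, $w_n\wto0$, and $\|x_n-x-w_n\|\to0$.
\end{lemma}
\begin{proof}
Let $y_n'$ be the orthogonal projection of $y_n$ onto $M\cap M_0^\perp$. On this subspace $f\mapsto\ip{|f|}{z}$ is a norm. Since $y_n=y_n'$ on $\{z>0\}$,
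$$\ip{|y_n'|}{z}=\ip{|y_n|}{z}\leq\ip{|x_n-x_0|}{z}+\ip{\sigma_n}{z}.$$
So $(y_n')$ is bounded, by Lemma~\ref{lem:basic}(a). By \eqref{eq:split}, the increasing sequence $(\sigma_n\one_{\{z>0\}})$ is then norm bounded, and hence convergent. Therefore $(x_n\one_{\{z>0\}})$ is relatively compact, and it converges in norm to its weak limit. On $\{z=0\}$ we have $x=-x^-$ and $x_n-x-w_n=x^--x_n^-$, which tends to $0$ in norm. Thus $\|x_n-x-w_n\|\to0$, and $w_n\wto0$ follows.
\end{proof}

Our task is therefore to show that $\|w_n\|\to0$. The next lemma recovers $u_n$ from the finite dimensional path $(y_n)$, up to an error dominated by a fixed function.

\begin{lemma}[Running maxima]\label{lem:max}
There is $g_1\in S$ such that, for all $n$,
$$\Big|u_n-\max_{0\leq k\leq n}(y_n-y_k)\Big|\leq g_1 .$$
\end{lemma}
\begin{proof}
The sequence $(\rho_n)$ is bounded in the finite dimensional space $M$, so $|\rho_n|\leq g_0$ for some $g_0\in S$. Let $\kappa:=\min\{\alpha\gamma,1\}$. From $x_{n+1}=x_n^+-(1-\alpha\gamma)x_n^--\rho_n$ we get $x_{n+1}^-\leq(1-\kappa)x_n^-+g_0$. By induction, $x_n^-\leq g_1:=|x_0|+g_0/\kappa$ for all $n$. For $k\leq n$ it follows that
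$$u_n\geq x_n\geq x_k+y_n-y_k\geq y_n-y_k-g_1 .$$
The upper bound is clear for $n=0$. For $n\geq1$ fix a point of $\Omega$. Let $k$ be the last index before $n$ for which $x_k<0$ at that point, or $k=0$ if there is none. At that point
$$x_n=x_k+s_k+y_n-y_k\quad\text{and}\quad x_k+s_k\leq|x_k|\leq g_1.$$
The maximum in the statement is nonnegative, so the resulting bound for $x_n$ also holds for $u_n$.
\end{proof}

We measure time by a clock adapted to the method. Put
$$\lambda_n:=\begin{cases}\|\rho_n\|+1/(n+1)&\text{if }(\alpha,\beta)\neq(2,2),\\ 1+\sup_k\|\rho_k\|&\text{if }(\alpha,\beta)=(2,2),\end{cases}\qquad\Lambda_n:=\sum_{k<n}\lambda_k .$$
Then $\Lambda_n\to\infty$, and $\|y_m-y_n\|\leq\Lambda_m$ whenever $n\leq m$.

\begin{lemma}[A growing threshold]\label{lem:threshold}
Let $g\in S$ and $q\in M_0\cap S$, and put $d_n:=g+\Lambda_nq$. Then
$$\sum_n\lambda_n\ip{w_n}{q}<\infty\qquad\text{and}\qquad\|w_n\wedge d_n\|\to0 .$$
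\end{lemma}
\begin{proof}
Since $q\in M$ vanishes on $\{z>0\}$, we have $0\leq\ip{w_n}{q}=\ip{u_n-z}{q}=\ip{e_n}{q}$. The first assertion now follows from Lemma~\ref{lem:basic}(b). If $(\alpha,\beta)\neq(2,2)$ we use the Cauchy--Schwarz inequality. Otherwise $\lambda_n$ is constant and the sum telescopes.

For $m\geq n$ we have $u_m-u_n=(x_m^--x_n^-)+(\sigma_m-\sigma_n)+(y_m-y_n)$ and $\ip{u_n}{\sigma_m-\sigma_n}\geq0$. Hence
\begin{align}
\|u_m-u_n\|^2&=\|u_m-z\|^2-\|u_n-z\|^2-2\ip{u_n-z}{u_m-u_n}\notag\\
&\leq\varepsilon_n-2\ip{e_n}{y_m-y_n},\label{eq:slow}
\end{align}
where
$$\varepsilon_n:=\sup_{m\geq n}\Big(\|u_m-z\|^2-\|u_n-z\|^2+2\|u_n-z\|\|x_m^--x_n^-\|+2\ip{z}{\sigma_m-\sigma_n}\Big).$$
The sequence $(x_n-z)$ converges weakly and has convergent norms, and $(x_n^-)$ converges in norm. So $\|u_n-z\|$ converges, and Lemma~\ref{lem:basic} gives $\varepsilon_n\to0$.

We have $\|w_m\wedge d_m\|\leq\|u_m-u_n\|+\|w_n\wedge d_m\|$ and $\|w_n\wedge d_m\|^2\leq\ip{w_n}{d_m}$. Thus \eqref{eq:slow} yields
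$$\tfrac12\|w_m\wedge d_m\|^2\leq\varepsilon_n+\ip{w_n}{g}+\Lambda_m\ip{w_n}{q}-2\ip{e_n}{y_m-y_n}.$$
Multiply by $\lambda_n/\Lambda_m$ and sum over $k\leq n<m$. This gives
\begin{equation}\label{eq:avg}
\frac12\Big(1-\frac{\Lambda_k}{\Lambda_m}\Big)\|w_m\wedge d_m\|^2\leq\sup_{n\geq k}\big(\varepsilon_n+\ip{w_n}{g}\big)+\sum_{n\geq k}\lambda_n\ip{w_n}{q}+2|J_{k,m}|,
\end{equation}
where $J_{k,m}:=\Lambda_m^{-1}\sum_{n=k}^{m-1}\lambda_n\ip{e_n}{y_m-y_n}$.

If $(\alpha,\beta)\neq(2,2)$, then $|J_{k,m}|\leq\sum_{n\geq k}\lambda_n\|e_n\|$, which is the tail of a convergent series. If $(\alpha,\beta)=(2,2)$, then $e_n=\xi_n-\xi_{n+1}$ with $\xi_n:=Q(x_n-x)/(2\gamma)\to0$. Summation by parts gives
$$\sum_{n=k}^{m-1}\ip{e_n}{y_m-y_n}=\ip{\xi_k}{y_m-y_k}+\sum_{n=k+1}^{m}\ip{\xi_n}{\rho_{n-1}},$$
so $|J_{k,m}|\leq2\lambda_0\sup_{n\geq k}\|\xi_n\|$. In either case, letting $m\to\infty$ and then $k\to\infty$ in \eqref{eq:avg} proves the second assertion.
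\end{proof}

Suppose now that $\delta(K)\leq1$, and let $G:=\spn(M_0\cap S)$. By Lemma~\ref{lem:dual}, $M_0=\R p+G$ for some $p\perp G$, possibly $p=0$. Since $G$ has a basis in $M_0\cap S$, a large multiple $q$ of the sum of that basis satisfies $|f|\leq\|f\|q$ for all $f\in G$. Decompose orthogonally
$$y_n=t_np+f_n+y_n',\qquad t_n\in\R,\quad f_n\in G,\quad y_n'\in M\cap M_0^\perp .$$
For $k\leq n$ we have $|f_n-f_k|\leq\Lambda_nq$. By Lemma~\ref{lem:escape}, the functions $|y_n'|$ are dominated by a fixed element of $S$. Lemma~\ref{lem:max} therefore provides $g\in S$ such that
\begin{equation}\label{eq:shape}
|w_n-h_np^+-h_n'p^-|\leq d_n:=g+\Lambda_nq,
\end{equation}
where
$$h_n:=t_n-\min_{k\leq n}t_k,\qquad h_n':=\max_{k\leq n}t_k-t_n .$$
Here we have used that $w_n$ and $p$ both vanish on $\{z>0\}$. Put
$$U_n:=w_n\one_{\{p>0\}},\qquad U_n':=w_n\one_{\{p<0\}},\qquad B:=\sup_n\|w_n\|,$$
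$$\omega_k:=2\sup_{n\geq k}\|w_n\wedge d_n\|+\Big(2\sum_{n\geq k}\lambda_n\ip{w_n}{q}\Big)^{1/2}.$$
By Lemma~\ref{lem:threshold}, $\omega_k\to0$. The next lemma says that $U_n$ cannot turn appreciably while its norm stays away from zero, however long we wait.

\begin{lemma}[Rigidity]\label{lem:rigid}
Suppose $\delta(K)\leq1$. Let $\varepsilon>0$ and $I=\{k,\dots,m\}$, where $4\omega_k\leq\varepsilon$. If $\|U_n\|\geq\varepsilon$ for all $n\in I$, then $h_n>0$ on $I$, and there is $Y\in S$ such that
$$\|U_n-h_nY\|\leq2B\omega_k/\varepsilon\qquad(n\in I).$$
The same holds for $U_n'$ and $h_n'$.
\end{lemma}
\begin{proof}
If $h_n=0$ for some $n\in I$, then \eqref{eq:shape} gives $U_n\leq w_n\wedge d_n$, and so $\|U_n\|<\varepsilon$. Hence $h:=\min_{n\in I}h_n>0$. Put $\phi_n:=(hp^+-d_n)^+$. Since $h/h_n\leq1$, \eqref{eq:shape} gives $|(h/h_n)U_n-hp^+|\leq d_n$. It follows that
\begin{equation}\label{eq:phi}
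0\leq\frac{h}{h_n}U_n-\phi_n\leq2(w_n\wedge d_n)\qquad(n\in I).
\end{equation}
In particular $\phi_n\leq w_n$ on $I$. Also $0\leq\phi_j-\phi_{j+1}\leq\lambda_jq$. Thus, for $n\in I$,
$$\|\phi_k-\phi_n\|^2\leq\|\phi_k\|^2-\|\phi_n\|^2=\sum_{j=k}^{n-1}\ip{\phi_j+\phi_{j+1}}{\phi_j-\phi_{j+1}}\leq2\sum_{j\geq k}\lambda_j\ip{w_j}{q}.$$
Together with \eqref{eq:phi} this gives
\begin{equation}\label{eq:ray}
\Big\|\frac{h}{h_n}U_n-\phi_k\Big\|\leq\omega_k\qquad(n\in I).
\end{equation}
Taking $n$ with $h_n=h$ shows that $\|\phi_k\|\geq\varepsilon-\omega_k$. For every $n\in I$ we then have $(h/h_n)B\geq\varepsilon-2\omega_k\geq\varepsilon/2$. Multiply \eqref{eq:ray} by $h_n/h\leq2B/\varepsilon$ and take $Y:=\phi_k/h$. The last assertion follows on replacing $(p,t_n)$ by $(-p,-t_n)$.
\end{proof}

\begin{theorem}[Norm convergence for defect at most one]\label{th:suff}
Let $(\HH,T,b)$ be a moment problem with $\delta(K)\leq1$. For every $(\alpha,\beta,\gamma)\in\Theta$ and every $x_0\in\HH$, the sequence \eqref{eq:iter} converges in norm to a point $x$ with $x^+\in A\cap S$.
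\end{theorem}
\begin{proof}
Since $x$ is a fixed point, $\|x_n-x\|$ decreases to a limit $R$. Suppose that $R>0$. By Lemma~\ref{lem:escape}, $\|w_n\|\to R$. On $\{p=0\}$ we have $w_n=w_n\wedge d_n$ by \eqref{eq:shape}, so this part of $w_n$ tends to $0$ in norm. The points
$$X_n:=(\|U_n\|,\|U_n'\|)\in\R^2_+$$
therefore satisfy $\|X_n\|\to R$. By Lemma~\ref{lem:basic}(c), $X_{n+1}-X_n\to0$.

We claim that $\liminf\|U_n\|=0$. Otherwise there are $\varepsilon>0$ and $k$ such that $\|U_n\|\geq\varepsilon$ for all $n\geq k$. Increase $k$ so that $4\omega_k\leq\varepsilon$ and $2B\omega_k/\varepsilon\leq\varepsilon/2$. For each $m>k$, Lemma~\ref{lem:rigid} places $U_k$ and $U_m$ within $\varepsilon/2$ of a common ray. Each makes an angle of at most $\pi/6$ with that ray, so $\ip{U_k}{U_m}\geq\varepsilon^2/2$. This contradicts $U_m\wto0$. In the same way, $\liminf\|U_n'\|=0$.

The polar angle of $X_n$ thus has lower limit $0$, upper limit $\pi/2$, and increments tending to $0$. Its successive upcrossings of $[\pi/6,\pi/3]$ give intervals of integers $I_j$, with $\min I_j\to\infty$, having two properties. On $I_j$ both coordinates of $X_n$ are at least $R/3$. Moreover, every point of the arc
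$$\Gamma:=\{R(\cos\psi,\sin\psi):\pi/6\leq\psi\leq\pi/3\}$$
is the limit of a sequence $(X_{n_j})$ with $n_j\in I_j$.

For large $j$, apply both parts of Lemma~\ref{lem:rigid} to $I_j$ with $\varepsilon=R/3$. We obtain $Y_j,Y_j'\in S$ such that
\begin{equation}\label{eq:line}
\max_{n\in I_j}\big\|X_n-(h_n\|Y_j\|,\,h_n'\|Y_j'\|)\big\|\to0\qquad(j\to\infty).
\end{equation}
Both $h_n$ and $h_n'$ are positive on $I_j$, so neither the running minimum nor the running maximum of $(t_n)$ changes there. Hence $h_n+h_n'$ is constant on $I_j$. For each $j$, the approximating points in \eqref{eq:line} are therefore collinear. Passing to the limit, any three points of $\Gamma$ are collinear, which is absurd. So $R=0$.
\end{proof}

\begin{corollary}[Verifiable conditions]\label{cor:cond}
The conclusion of Theorem~\ref{th:suff} holds in each of the following cases.
\begin{enumerate}[(a)]
\item $K$ is closed. This is so if $T(S)$ is polyhedral, if $b\in\intr T(S)$, or if some solution is positive almost everywhere.
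\item $b=0$, and $M$ contains $N-1$ linearly independent nonnegative functions.
\item $\dim M_0\leq2$. This is so if $N\leq2$, or if $N=3$ and $b\neq0$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) A closed cone has defect $0$. If $T(S)$ is polyhedral, so is $K$. If $b\in\intr T(S)$, then $K=\R^N$. A strictly positive solution forces $M_0=\{0\}$, and again $K=\R^N$.

(b) These functions are orthogonal to every solution, so they lie in $M_0\cap S$. Apply Lemma~\ref{lem:dual}.

(c) If $M_0\neq\{0\}$, then $K\neq\R^N$, so $K^\oplus\neq\{0\}$ and $\delta(K)\leq\dim M_0-1$. For the last assertion, note that $\dim M_0=N-\dim\lin K$ and $b\in\lin K$.
\end{proof}

The existence of a strictly positive solution is the quasi relative interior constraint qualification of Borwein and Lewis \cite{BL92}.

\begin{remark}[Earlier conditions]
If $M\cap S=\{0\}$, then $K^\oplus=\{0\}$ and $K=\R^N$. Suppose instead that $Q(S)\subseteq S\cup(-S)$, which follows from condition (b) in each of the three theorems of \cite{BST15}. As $\ip{Qv}{v}=\|Qv\|^2$, we then have $Q(S)\subseteq S$. For $f\in M$ this gives $Q|f|\geq|f|$, and comparing norms shows that $|f|\in M$. So $M_0$ is spanned by its nonnegative elements, and $\delta(K)=0$. Together with Corollary~\ref{cor:cond}(c), this accounts for all the hypotheses in \cite{BaB93,BST15}.

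If $M$ has a basis of disjoint functions, as in \cite[Th.~3]{BM24}, then in the corresponding coordinates $T(S)$ is a product of lines and half-lines. Corollary~\ref{cor:cond}(a) then applies for every $b\in T(S)$. Finally, Corollary~\ref{cor:cond}(b) removes the eventual sign and finite overlap conditions from \cite[Cor.~2]{BM24}.
\end{remark}

\begin{ex}[Classical moment problems]
Let $\mu$ be an absolutely continuous measure on a Euclidean space, and let $M$ consist of algebraic or trigonometric polynomials. A nonzero member of $M$ vanishes only on a null set, so $M_0=\{0\}$ whenever $b\neq0$. If $M$ consists of essentially bounded functions and contains the constants, then it is spanned by nonnegative functions, and $b=0$ is covered by Corollary~\ref{cor:cond}(b). Thus the methods converge in norm on every consistent truncated Hausdorff or trigonometric moment problem in $L^2$, of any order and in any number of variables.

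The same is true of the truncated Hamburger problem, in which $\mu$ is Gaussian measure on $\R$ and $M$ consists of the polynomials of degree less than $N$. Here the defect is $1$ when $N$ is even and $b=0$, and it is $0$ otherwise.
\end{ex}

\section{Necessity of the Condition}\label{sec:nec}

In this section $K$ is the cone \eqref{eq:K} of an arbitrary moment problem $(\HH,T,b)$. The first lemma will allow us to reproduce $K$ exactly in $\ell^2$.

\begin{lemma}[Countable generation]\label{lem:count}
There is a countable set whose finite nonnegative combinations form $K$. Moreover, $K$ contains the sum of every convergent series of its elements.
\end{lemma}
\begin{proof}
Write $Tx=\int xa\,d\mu$, where $a:\Omega\to\R^N$ has square integrable components. Let $\nu$ be the image under $a$ of the finite measure $|a|^2\mu$. For $x\in S$ consider the subspace $V_x:=\{T(\phi x):\phi\in L^\infty\}$. A vector $\eta$ is orthogonal to $V_x$ exactly when $\ip{\eta}{a}=0$ almost everywhere on $\{x>0\}$. So $V_x$ is the smallest subspace containing almost all values of $a$ on that set. In particular $\nu(V_x\setminus V')>0$ for every proper subspace $V'$ of $V_x$.

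If $\dim V_x=j\geq1$, Fubini's theorem now shows that the ordered bases of $V_x$ form a set of positive $\nu^{\otimes j}$-measure. Distinct subspaces have no basis in common, so only countably many subspaces $V_x$ occur. Choose a countable dense subset of each $T(S)\cap V_x$. Since $T((1+\phi)x)\in T(S)$ when $\|\phi\|_\infty\leq1$, the point $Tx$ is interior to $T(S)\cap V_x$ relative to $V_x$. It is therefore a convex combination of chosen points. The chosen points and $-b$ generate $K$.

For the second assertion, let $C\subseteq K$ be the convex cone generated by the terms of the series. Take a partial sum whose terms span $\spn C$. It lies in the interior of $C$ relative to $\spn C$, and the remainder of the series lies in $\cl C$. Apply Fact~\ref{fact:cones}.
\end{proof}

\begin{lemma}[Two missing directions]\label{lem:flag}
Suppose $\delta:=\delta(K)\geq2$. There are a subspace $V$ with $\lin K\subseteq V\subseteq\cl K$, and linearly independent functionals $\varphi_1,\varphi_2$ on $V$ which vanish on $\lin K$, such that:
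\begin{enumerate}[(a)]
\item $V\cap\intr K=\emptyset$, and a finite sum of elements of $K$ lies in $V$ only if every term does;
\item for each $v\in K\cap V$ we have $\varphi_1(v)+\tau\varphi_2(v)\geq0$ for all sufficiently small $\tau>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $K\neq\R^N$, we have $K^\oplus\neq\{0\}$. So $V_0:=\lin(\cl K)=(K^\oplus)^\perp$ has property (a). Suppose $V_i$ has been defined and strictly contains $\lin K$. Then $K\cap V_i\neq V_i$, so some nonzero functional $\psi_i$ on $V_i$ is nonnegative on $K\cap V_i$. Its kernel $V_{i+1}$ contains $\lin K$ and inherits property (a). The process ends with $V_\delta=\lin K$.

Take $V:=V_{\delta-2}$ and $\varphi_1:=\psi_{\delta-2}$, and let $\varphi_2$ be a linear extension of $\psi_{\delta-1}$ to $V$. If $v\in K\cap V$, then either $\varphi_1(v)>0$, or $\varphi_1(v)=0$ and $\varphi_2(v)\geq0$. This gives (b).
\end{proof}

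The construction below starts from a problem with many solutions and removes them step by step, using arbitrarily small perturbations. Each step forces the iterates through a small rotation, at a cost which is quadratic in the angle.

\begin{theorem}[Failure for defect at least two]\label{th:nec}
Suppose $\delta(K)\geq2$. There is a bounded linear surjection $T_\infty:\ell^2\to\R^N$ with $T_\infty(\ell^2_+)=K$ and the following property. For every $(\alpha,\beta,\gamma)\in\Theta$, there is $x_0\in\ell^2_+$ such that the sequence \eqref{eq:iter} for the problem $(\ell^2,T_\infty,b)$ does not converge in norm.
\end{theorem}
\begin{proof}
Label the standard unit vectors of $\ell^2$ as
$$z,\qquad o_1,\dots,o_N,\qquad e_1,e_2,\dots,\qquad f_1,f_2,\dots,\qquad g_1,g_2,\dots .$$
We call their images under an operator its \emph{columns}. Let $V,\varphi_1,\varphi_2$ be as in Lemma~\ref{lem:flag}. Choose $v_1,v_2\in V$ biorthogonal to $\varphi_1,\varphi_2$, and fix $v^\circ\in\intr K$.

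\emph{Step 1: a path.} Put $m_i:=2^{i+6}$. Number the pairs $(i,j)$ with $i\geq1$ and $0\leq j<m_i$ lexicographically by $k=1,2,\dots$. For the $k$th pair put $i(k):=i$, $\theta_k:=\pi/(2m_i)$, and
$$c_k:=\cos(j\theta_k)e_i+\sin(j\theta_k)e_{i+1},\quad c_k':=-\sin(j\theta_k)e_i+\cos(j\theta_k)e_{i+1},\quad a_k:=c_k+\theta_k^2f_k .$$
Then $a_k\geq0$, $a_k\wto0$, and
\begin{equation}\label{eq:rot}
c_{k+1}=\cos\theta_k\,c_k+\sin\theta_k\,c_k',\qquad\sum_k\theta_k^2=\frac{\pi^2}{256}<\frac1{24}.
\end{equation}

\emph{Step 2: the initial operator.} Let $p_i:=\kappa_i(v_1/i-v_2)$, with $\kappa_i>0$ to be chosen. Let $E$ be the linear map on $\spn\{e_i:i\geq1\}$ with $Ee_i=p_i$. Then $Ec_k$ is a positive multiple of $\tau_kv_1-v_2$, where $1/(i(k)+1)<\tau_k\leq1/i(k)$ and $(\tau_k)$ is decreasing. For the $k$th pair $(i,j)$ define a functional on $V$ by
$$L_k:=-\mu_k(\varphi_1+\tau_k\varphi_2),\qquad\text{so that}\qquad L_k(\tau v_1-v_2)=\mu_k(\tau_k-\tau).$$
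Here $\mu_k>0$ is chosen so that $L_k(p_{i+1})=\cos(j\theta_k)$. Since $L_k(Ec_k)=0$, we obtain
\begin{equation}\label{eq:L}
L_k(p_i)=-\sin(j\theta_k),\qquad L_k(p_{i+1})=\cos(j\theta_k),\qquad L_k(Ec_l)\geq0\quad(l\geq k).
\end{equation}
Among the $\kappa_l$, the functional $L_k$ depends only on $\kappa_{i(k)}$ and $\kappa_{i(k)+1}$. We may therefore choose $\kappa_1,\kappa_2,\dots$ successively so that
\begin{equation}\label{eq:small}
\|p_l\|\leq m_l^{-3},\qquad\text{and}\qquad|L_k(p_l)|\leq2^{-l}\theta_k\quad\text{whenever }l\geq i(k)+2 .
\end{equation}
Let $T_1o_1,\dots,T_1o_N$ be a basis of $\R^N$ lying in $\intr K$, and put
$$T_1z:=b,\qquad T_1e_i:=p_i,\qquad T_1f_k:=-\theta_k^{-2}Ec_k,\qquad T_1g_k:=0 .$$
By \eqref{eq:small}, $\|T_1f_k\|\leq1/m_{i(k)}$. So the columns are square summable and $T_1$ is bounded. Note that $T_1a_k=0$ for every $k$.

\emph{Step 3: the perturbations.} Let $(\zeta_l)$ be a sequence which generates $K$, as in Lemma~\ref{lem:count}. By Lemma~\ref{lem:flag}(b), each $v\in K\cap V$ satisfies $L_k(v)\leq0$ for all large $k$. Inserting zeros into the sequence, we may therefore assume that
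\begin{equation}\label{eq:gen}
L_k(\zeta_l)\leq0\quad\text{whenever }\zeta_l\in V\text{ and }k>l .
\end{equation}
Define $D_k$ by $D_kf_k:=v^\circ$, $D_kg_k:=\zeta_k$ and, if $i(k+1)>i(k)$, $D_ke_{i(k)}:=v^\circ$. All its other columns are zero. Put
$$T_{k+1}:=T_k+\varepsilon_kD_k,\qquad0<\varepsilon_k\leq2^{-k}/\|D_k\|,$$
with $\varepsilon_k$ to be chosen in Step 4. These operators converge in norm to an operator $T_\infty$. All of them, including $T_\infty$, are surjective and map $z$ to $b$.

Each of the vectors $e_i,f_k,g_k$ is perturbed at just one step. Since $V\subseteq\cl K$, the perturbed columns of $e_i$ and $f_k$ lie in $\intr K$. Thus all columns of $T_\infty$ lie in $K$, and they include positive multiples of all the $\zeta_l$. By Lemma~\ref{lem:count}, $T_\infty(\ell^2_+)=K$.

The operator $T_k$ agrees with $T_1$ at $e_l$ for $l\geq i(k)$ and at $f_l$ for $l\geq k$. Hence
\begin{equation}\label{eq:ker}
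T_ka_k=T_ka_{k+1}=0 .
\end{equation}
We claim that, for any choice of $\varepsilon_1,\dots,\varepsilon_{k-1}$,
\begin{equation}\label{eq:transfer}
u\geq0,\ T_ku=b\quad\Longrightarrow\quad\ip{u}{a_{k+1}}\geq\ip{u}{a_k}-3\theta_k^2\|u\| .
\end{equation}
Only finitely many columns of $T_k$ lie outside $V$, and these belong to $K$. Their total contribution to $T_ku$ lies in $V$, because $b\in\lin K\subseteq V$. By Lemma~\ref{lem:flag}(a), the corresponding coordinates of $u$ vanish. They include the coordinates at $o_1,\dots,o_N$, at $f_l$ for $l<k$, and at $e_l$ for $l<i(k)$.

Now apply $L_k$ to the remaining terms of the equation $T_ku=b$, recalling that $L_k(b)=0$. The terms from the $f_l$ and the $g_l$ are nonpositive, by \eqref{eq:L} and \eqref{eq:gen}. Using \eqref{eq:L} and \eqref{eq:small} for the other terms, we find that
$$0\leq\ip{u}{c_k'}+\theta_k\|u\| .$$
By \eqref{eq:rot},
$$\ip{u}{a_{k+1}}\geq\ip{u}{c_{k+1}}\geq\cos\theta_k\ip{u}{c_k}-\theta_k^2\|u\|\geq\ip{u}{c_k}-2\theta_k^2\|u\| .$$
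Since $\|a_k-c_k\|=\theta_k^2$, the claim follows.

\emph{Step 4: choice of the perturbations.} Write $\Theta$ as an increasing union of nonempty compact sets $\Theta_j$, and let $\Pi_k$ be the compact set $\bigcup_{j\leq k}\Theta_j\times\{j\}$. For $\varpi=(\vartheta,j)\in\bigcup_k\Pi_k$ and a bounded linear surjection $T'$ with $T'z=b$, let $x_n(T',\varpi)$ be the sequence \eqref{eq:iter} for $(\ell^2,T',b)$ with parameters $\vartheta$ and starting point $z+c_j$. By Lemma~\ref{lem:basic}(a), its terms have norm at most $2$. For fixed $n$ it is jointly continuous in $(T',\varpi)$, since $Q=T'^*(T'T'^*)^{-1}T'$ depends continuously on $T'$ in the operator norm.

Put $r_k:=\frac34-6\sum_{l<k}\theta_l^2$, so that $r_k>\frac12$ by \eqref{eq:rot}. We choose the $\varepsilon_k$, and integers $n_1<n_2<\cdots$, so that for every $k$
\begin{equation}\label{eq:ind}
\ip{x_{n_l}(T_k,\varpi)}{a_l}>r_l\qquad(l\leq k,\ \varpi\in\Pi_l).
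\end{equation}
For $k=1$ take $n_1=0$, since $\ip{z+c_1}{a_1}=1$.

Suppose \eqref{eq:ind} holds for $k$. Let $\varpi\in\Pi_{k+1}$ and $x_n:=x_n(T_k,\varpi)$. By \eqref{eq:ker}, the nonnegative vectors $a_k$ and $a_{k+1}$ are orthogonal to the range of $T_k^*$. So \eqref{eq:split} shows that $\ip{x_n}{a_k}$ and $\ip{x_n}{a_{k+1}}$ are nondecreasing in $n$. If $\varpi\notin\Pi_k$, then $\ip{x_0}{a_{k+1}}=1>r_{k+1}$. If $\varpi\in\Pi_k$, let $x$ be the weak limit of $(x_n)$. By Lemma~\ref{lem:basic}(c), $T_kx^+=b$ and $x^-$ lies in the range of $T_k^*$. Then \eqref{eq:transfer} and \eqref{eq:ind} give
$$\lim_n\ip{x_n}{a_{k+1}}=\ip{x^+}{a_{k+1}}\geq\ip{x^+}{a_k}-6\theta_k^2\geq\ip{x_{n_k}}{a_k}-6\theta_k^2>r_{k+1}.$$
The relatively open sets $\{\varpi\in\Pi_{k+1}:\ip{x_n(T_k,\varpi)}{a_{k+1}}>r_{k+1}\}$ therefore increase with $n$ and cover $\Pi_{k+1}$. By compactness, one of them, with index $n_{k+1}>n_k$, is all of $\Pi_{k+1}$. The operator $T_k$ now satisfies the inequalities in \eqref{eq:ind} for all $l\leq k+1$. By continuity and compactness, so does $T_{k+1}$ if $\varepsilon_k$ is small enough. This completes the induction.

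Finally, let $\vartheta\in\Theta$, choose $j$ with $\vartheta\in\Theta_j$, and put $x_n:=x_n(T_\infty,(\vartheta,j))$. Letting $k\to\infty$ in \eqref{eq:ind} gives $\ip{x_{n_l}}{a_l}\geq\frac12$ for all $l\geq j$. Since $a_l\wto0$, the sequence $(x_n)$ cannot converge in norm.
\end{proof}

Combining the two theorems gives the characterization announced in the introduction.

\begin{theorem}[Characterization of norm convergence]\label{th:main}
Let $K$ be the cone of feasible directions of a moment problem with data $b\in\R^N$. Let $\mathcal P$ be the class of all moment problems with data $b$ and cone of feasible directions $K$. The following are equivalent.
\begin{enumerate}[(a)]
\item $\delta(K)\leq1$.
\item For every triple in $\Theta$, the sequence \eqref{eq:iter} converges in norm for every problem in $\mathcal P$ and every starting point.
\item For some triple in $\Theta$, the sequence \eqref{eq:iter} converges in norm for every problem in $\mathcal P$ with $\HH=\ell^2$ and every nonnegative starting point.
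\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{th:suff} shows that (a) implies (b), and (b) clearly implies (c). Since $K+\R b=K$, the problem in Theorem~\ref{th:nec} belongs to $\mathcal P$. Hence (c) implies (a).
\end{proof}

\begin{ex}[Cones of large defect]
Let $2\leq d<N$ and $K:=\{0\}\cup\big(\R^d\times(0,\infty)^{N-d}\big)$. Let the columns of $T:\ell^2\to\R^N$ be positive multiples of the terms of a dense sequence in $K\setminus\{0\}$, scaled so as to be square summable. Then $T(\ell^2_+)=K$. So $K$ is the cone of feasible directions of $(\ell^2,T,0)$, and $\delta(K)=d$. By Theorem~\ref{th:nec}, the conjectures of \cite{BaB93} and \cite{BST15} fail for every $N\geq3$.
\end{ex}

\section{Conclusion}

Whether a cone of feasible directions guarantees norm convergence is decided by its defect. The answer is the same in every finite codimension and for every choice of relaxation parameters in $\Theta$.

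Theorem~\ref{th:main} classifies cones. It does not assert that each individual problem of defect at least two has an orbit which converges only weakly. When $b=0$, our counter-example has exactly the moment cone of the given problem. When $b\neq0$, its moment cone is $K$, which may be larger than $T(S)$. We do not know exactly which pairs $(T(S),b)$ with $b\neq0$ and $\delta(K)\geq2$ still guarantee norm convergence.

\end{document}
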